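# On The Elementary Theorems Of Decision Theory For An Arbitrary Parameter Space

Claude

*Autonomous unpublished manuscript*

**Keywords and Phrases:** Admissible rule, Lower boundary, Minimal complete class, Minimax theorem, Universally complete vector lattice.

**Abstract.** Suppose that the risk set of a decision problem is closed from below and has at least one lower boundary point. For a finite parameter space, Chaganty (1986) showed that the admissible rules are then exactly those whose risks lie on the lower boundary, even if the risks are unbounded below. The standard complete class theorems for infinite parameter spaces require a lower bound on the loss. In this paper we remove both restrictions. With a definition of the lower boundary that reduces to the usual one in finite dimensions, we prove Chaganty's theorem and the existence of a minimal complete class for every parameter space. Risks may be compared everywhere or almost everywhere. We also find the exact scope of the theorem: it holds in an Archimedean vector lattice of risk functions if and only if the lattice is universally complete. Finally we obtain the minimax theorem, and the theorem of Wald and Le Cam on limits of Bayes rules, for losses that may be unbounded below at every parameter value. Examples show that the hypotheses are needed and that they can be checked in natural problems.

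## 1. Introduction and Definitions.

Let \((\Omega,D,R)\) be a decision problem with parameter space \(\Omega\), class of randomized rules \(D\) and real valued risk \(R(\theta,\delta)\). No restriction is placed on the set \(\Omega\). The risk set
\[
S=\{R(\cdot,\delta):\delta\in D\}
\]
is nonempty and convex. We regard it as a subset of an Archimedean vector lattice \(E\) with positive cone \(E_+\). There are two main choices of \(E\). The first is \(\mathbb R^\Omega\) with the pointwise order, which gives ordinary admissibility. The second is the space \(L^0(\nu)\) of measurable functions modulo the null sets of a \(\sigma\)-finite measure \(\nu\) on \(\Omega\), which gives almost admissibility. Every nonempty convex set can be viewed as a risk set, by taking its points as the rules.

We write \(x<y\) when \(x\le y\) and \(x\ne y\). For \(T\subseteq E\), the set of \(x\in T\) such that no \(y\in T\) satisfies \(y<x\) is denoted by \(\operatorname{Min}T\). Bounds on subsets of \(E\) always refer to the order of \(E\).

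**Definition 1.1.** A rule with risk \(y\) is *better* than a rule with risk \(x\) if \(y<x\). A rule is *admissible* if its risk lies in \(\operatorname{Min}S\). A class of rules is *complete* if it contains a better rule for every rule outside it, and *minimal complete* if in addition it has no complete proper subclass.

A minimal complete class exists exactly when the admissible rules form a complete class, and it then equals that class (Ferguson (1967), Section 2.1).

**Definition 1.2.** Elements \(x,y\) are *disjoint* if \(|x|\wedge|y|=0\). The lattice \(E\) is *universally complete* if every nonempty set that is bounded above has a supremum, and every nonempty family of pairwise disjoint positive elements has a supremum.

The spaces \(\mathbb R^\Omega\) and \(L^0(\nu)\) are universally complete. We use two standard facts, for which see Aliprantis and Burkinshaw (2003), Chapters 1 and 7.

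(F1) In a universally complete lattice the band generated by \(v\ge0\) is the range of a band projection \(P\), whose kernel consists of the elements disjoint from \(v\). Band projections are lattice homomorphisms with \(0\le P\le I\). Successive differences of an increasing sequence of band projections are band projections with pairwise disjoint ranges.

(F2) Every Archimedean vector lattice \(E\) is a vector sublattice of a universally complete lattice \(E^u\) such that for each \(w>0\) in \(E^u\) there is \(d\in E\) with \(0<d\le w\). Infima in \(E\) remain infima in \(E^u\).

For finite \(\Omega\), Ferguson defines the lower boundary as \(\operatorname{Min}\overline S\). Example 2.6 will show that this formula is unsuitable for infinite \(\Omega\). We use decreasing limits instead.

**Definition 1.3.** A set \(V\subseteq E\) is *saturated* if \(V+E_+\subseteq V\) and \(V\) contains the infimum of each of its nonempty downward directed subsets that has an infimum in \(E\). Let \(S^*\) be the smallest saturated set containing \(S\). The *lower boundary* of \(S\) is
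\[
\operatorname{LB}(S)=\operatorname{Min}S^*,
\]
and \(S\) is *closed from below* if \(\operatorname{LB}(S)\subseteq S\).

When \(E=\mathbb R^\Omega\), we write \(\overline S\) for the closure of \(S\) under pointwise convergence and \(W\) for the closure of \(S+E_+\). The set \(W\) is convex. It is also saturated, because a downward directed set converges pointwise to its infimum.

**Lemma 1.4.** *The set \(S^*\) is convex. If \(E=\mathbb R^k\), then \(S^*=W\) and \(\operatorname{LB}(S)=\operatorname{Min}\overline S\).*

**Proof.** Fix \(0<\lambda<1\). For \(x\in S\), the set \(\{y:\lambda x+(1-\lambda)y\in S^*\}\) is saturated and contains \(S\), so it contains \(S^*\). Hence for \(y\in S^*\) the saturated set \(\{x:\lambda x+(1-\lambda)y\in S^*\}\) contains \(S\), and so contains \(S^*\). This proves convexity.

Let \(E=\mathbb R^k\). If \(w\in W\), the points \(w+n^{-1}(1,\dots,1)\) lie in \(S+E_+\) and decrease to \(w\). Thus \(S^*=W\).

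If \(\operatorname{Min}W\) and \(\operatorname{Min}\overline S\) are both empty, we are done. Otherwise let \(z\) be a minimal point of \(T\), where \(T\) is \(W\) or \(\overline S\). We argue as in Lemma 2.5 of Chaganty (1986). Suppose that a sequence \(y_n\in S\) is bounded above but not bounded. Along a subsequence, \(\|y_n\|\to\infty\) and \(y_n/\|y_n\|\to-d\) with \(d>0\). Then
\[
(1-\|y_n\|^{-1})z+\|y_n\|^{-1}y_n\longrightarrow z-d\in T,
\]
which is impossible. So sequences in \(S\) that are bounded above have convergent subsequences. It follows that \(W=\overline S+E_+\), and hence \(\operatorname{Min}W=\operatorname{Min}\overline S\). ∎

Thus Definition 1.3 agrees with the classical one when \(\Omega\) is finite. The result we extend is the following.

**Theorem 1.5** (Chaganty (1986), Theorem 2.6). *Let \(\Omega\) be finite and let \(\emptyset\ne\operatorname{LB}(S)\subseteq S\). Then \(\operatorname{Min}S=\operatorname{LB}(S)\).*

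For the results on Bayes and minimax rules we take \(E=\mathbb R^\Omega\). Let \(\mathcal P\) be the class of priors with finite support. For \(\pi\in\mathcal P\) put
\[
\pi\cdot x=\sum_\theta\pi(\theta)x(\theta),\qquad BR(\pi,\delta)=\pi\cdot R(\cdot,\delta),\qquad b(\pi)=\inf_{\delta\in D}BR(\pi,\delta).
\]
The indicator function of \(\{\theta\}\), and also the point mass at \(\theta\), is written \(1_\theta\).

**Definition 1.6.** A rule is *Bayes* for \(\pi\) if it minimizes \(BR(\pi,\cdot)\). It is *minimax* if it minimizes \(\sup_\theta R(\theta,\cdot)\).

## 2. Main Theorems.

Our main results are Theorems 2.4 and 2.5, which show that Theorem 1.5 holds precisely in the universally complete lattices. Theorems 2.7 and 2.10 treat minimax and Bayes rules.

In finite dimensions, the geometric fact behind Theorem 1.5 is known in vector optimization as the domination property; see Benson (1983) and Henig (1986). In infinite dimensions, Borwein (1983) and Luc (1990) obtain minimal points under compactness, boundedness or recession conditions. Theorem 2.4 replaces such conditions by the existence of one lower boundary point.

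In statistics, the theorems of Wald (1950) and Le Cam (1955, 1986) allow infinite \(\Omega\) but require the loss to be bounded below for each \(\theta\). A lower bound on the loss is also assumed in the finitely additive theory of Schervish, Seidenfeld, Stern and Kadane (2020) and in the nonstandard theory of Duanmu, Roy and Schrittesser (2021). The lexicographic descriptions of admissibility by Che, Kim, Kojima and Ryan (2020) and Kambhampati (2026) need no lower bound, but concern finite \(\Omega\). Example 2.11 lies outside the hypotheses of all these statistical results.

We begin with a form of the theorem of Fremlin (1975) on dominable sets, and include a proof.

**Lemma 2.1.** *Let \(E\) be universally complete and let \(A\subseteq E_+\) be nonempty and not bounded above. Then there is \(d>0\) such that*
\[
\inf_{a\in A}(nd-a)^+=0\qquad\text{for all }n\ge1.\tag{2.1}
\]

**Proof.** Let \(e\) be the supremum of a maximal disjoint family of nonzero positive elements. Then \(x\wedge e>0\) for every \(x>0\). The elements
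\[
v_n=\inf_{a\in A}(ne-a)^+
\]
increase with \(n\). Let \(P_n\) be the projection onto the band generated by \(v_n\), and put \(P_0=0\) and \(Q_n=P_n-P_{n-1}\). The elements \(nQ_ne\) are pairwise disjoint, so they have a supremum \(w\).

Let \(a\in A\). Since \(0\le v_n\le(ne-a)^+\), the element \((a-ne)^+\) is disjoint from \(v_n\). Hence \(Q_n(a-ne)^+=0\), which gives \(Q_na\le nQ_ne\le w\). Applying \(Q_n\) again gives \(Q_n(a-w)^+=0\). Summing, we get \(P_n(a-w)^+=0\) for all \(n\).

As \(w\) is not an upper bound of \(A\), some \(a_0\in A\) has \((a_0-w)^+>0\). Put \(d=(a_0-w)^+\wedge e\). Then \(0<d\le e\), and \(d\) is disjoint from every \(v_n\). Therefore
\[
0\le\inf_{a\in A}(nd-a)^+\le(nd)\wedge v_n=0 .
\]
This is (2.1). ∎

The next lemma takes the place of Chaganty's Lemma 2.5. Its last step, mixing a minimal point with distant points, is the usual recession argument, which he also uses. In \(L^0\), its first step is related to the equivalence of radial boundedness and boundedness in probability for closed convex solid sets; see Brannath and Schachermayer (1999) and Koch-Medina, Munari and Šikić (2017).

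**Lemma 2.2.** *Let \(E\) be universally complete, and let \(V\subseteq E\) be convex and saturated with \(\operatorname{Min}V\neq\emptyset\). Then every nonempty downward directed subset of \(V\) is bounded below, and*
\[
V=\operatorname{Min}V+E_+.\tag{2.2}
\]

**Proof.** Let \(z\in\operatorname{Min}V\). Suppose that \(C\subseteq V\) is downward directed and not bounded below. Fix \(x\in C\). Replacing \(C\) by \(\{y\in C:y\le x\}\) preserves both properties. Apply Lemma 2.1 to \(A=x-C\) to obtain \(d>0\).

For fixed \(n\), the points
\[
y\vee(x-nd)=x-nd+\bigl(nd-(x-y)\bigr)^+,\qquad y\in C,
\]
form a downward directed subset of \(V\). By (2.1) their infimum is \(x-nd\), so \(x-nd\in V\). By convexity,
\[
\Bigl(1-\frac1n\Bigr)z+\frac1n(x-nd)=z-d+\frac1n(x-z)\in V .
\]
The larger points \(z-d+n^{-1}(x-z)^+\) also lie in \(V\), and they decrease to \(z-d\). Thus \(z-d\in V\), contrary to the choice of \(z\). This proves the first assertion.

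It follows that every nonempty chain in \(V\) has an infimum, which belongs to \(V\). By Zorn's lemma, every point of \(V\) lies above a minimal point. Since \(V+E_+\subseteq V\), this proves (2.2). ∎

Chaganty's lemma bounds the whole section \(\{y\in V:y\le x\}\) from below. In our setting this can fail, which is why Lemma 2.2 is stated for directed sets.

**Example 2.3.** Let \(\nu\) be Lebesgue measure on \(\Omega=[0,1]\). The statistician reports a positive probability density \(q\) and loses \(-\log q(\theta)\). The functions lying above some such loss form the convex set
\[
V=\Bigl\{f\in L^0(\nu):\int e^{-f}\,d\nu\le1\Bigr\}.
\]
In \(L^0(\nu)\), the infimum of a downward directed set is the limit of a decreasing sequence from the set. So \(V\) is saturated by monotone convergence, and \(0\in\operatorname{Min}V\). For an interval \(I\) of length \(1/n\), the density \(q=(1+n1_I)/2\) has loss at most \(\log2\) everywhere and less than \(-\log(n/2)\) on \(I\). Hence the section of \(V\) below the constant \(\log 2\) has no lower bound in \(L^0(\nu)\).

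We can now extend Theorem 1.5.

**Theorem 2.4.** *Let \(E\) be universally complete; in particular \(E\) may be \(\mathbb R^\Omega\) for any set \(\Omega\), or \(L^0(\nu)\). Suppose that \(\emptyset\ne\operatorname{LB}(S)\subseteq S\). Then*

*(a) a rule is admissible if and only if its risk lies in \(\operatorname{LB}(S)\);*

*(b) the admissible rules form a minimal complete class.*

**Proof.** A point of \(\operatorname{LB}(S)\) belongs to \(S\) and is minimal in the larger set \(S^*\). So it is the risk of an admissible rule. Now let \(x\in S\). By Lemmas 1.4 and 2.2 there is \(y\in\operatorname{LB}(S)\subseteq S\) with \(y\le x\). If \(x\in\operatorname{Min}S\), then \(x=y\), which proves (a). If \(x\notin\operatorname{Min}S\), then \(y<x\). So the admissible rules form a complete class, which proves (b). ∎

If \(S+E_+\) is itself saturated, then \(\operatorname{LB}(S)=\operatorname{Min}S\). In that case Theorem 2.4 says that either no rule is admissible or the admissible rules form a complete class.

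The converse shows that the hypothesis on \(E\) cannot be weakened for either conclusion.

**Theorem 2.5.** *Let \(E\) be an Archimedean vector lattice that is not universally complete. Then there is a convex set \(S\subseteq E\) with \(\operatorname{LB}(S)=\{0\}\subseteq S\) for which both (a) and (b) of Theorem 2.4 fail.*

**Proof.** Since \(E\neq E^u\), we can choose \(w\ge0\) in \(E^u\setminus E\). A totally ordered Archimedean vector lattice has dimension at most one and is universally complete. So \(E\) contains an element \(c\) with \(c^+>0\) and \(c^->0\). Choose \(n\) with \(nc^+\not\le w\), and put \(x=nc\) and \(g_0=x-w\). Then
\[
x\not\ge0,\qquad x\not\le0,\qquad g_0\notin E,\qquad g_0\not\le0,\qquad g_0\le x .
\]

For \(f,h\in E^u\), the set \(\{r\in[0,1]:rh\le f\}\) is closed. Indeed, if \(r_jh\le f\) and \(r_j\to r\), then \((rh-f)^+\le|r-r_j|\,|h|\) for all \(j\), so \((rh-f)^+=0\). In particular there is a least \(r_0\in[0,1]\) with \(r_0g_0\le x\), and \(r_0>0\). The element \(g=r_0g_0\) satisfies
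\[
g\notin E,\qquad g\not\le0,\qquad g\le x,\qquad rg\not\le x\quad\text{for }0\le r<1.\tag{2.3}
\]

Let \(\Delta=\{(s,t):s,t\ge0,\ s+t<1\}\cup\{(1,0)\}\), and define
\[
\begin{aligned}
S&=\{f\in E:f\ge sx+tg\text{ for some }(s,t)\in\Delta\},\\
V&=\{f\in E:f\ge tg\text{ for some }t\in[0,1]\}.
\end{aligned}
\]
The set \(S\) is convex because \(\Delta\) is convex. It contains \(0\) and \(x\), and \(S\subseteq V\) because \(g\le x\).

*Step 1: \(S^*=V\).* Let \(C\subseteq V\) be nonempty and downward directed, with infimum \(f_0\) in \(E\). The nonempty compact sets \(\{t\in[0,1]:tg\le f\}\), \(f\in C\), have the finite intersection property. So they have a common point \(t\), and \(tg\le f_0\) by (F2). Thus \(V\) is saturated and \(S^*\subseteq V\). Conversely, if \(f\in V\), then \((1-1/m)f\in S\) for every \(m\ge1\). The larger points \(f+|f|/m\) lie in \(S\) and decrease to \(f\). So \(f\in S^*\).

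*Step 2: \(\operatorname{Min}V=\{0\}\).* If \(tg\le f\le0\), then \(t=0\) by (2.3), and so \(f=0\). Thus \(0\) is minimal. Now let \(f\in E\) be nonzero with \(f\ge tg\). Since \(g\notin E\), we have \(f\ne tg\). By (F2) there is \(d\in E\) with \(0<d\le f-tg\). Then \(f-d\in V\), so \(f\) is not minimal.

*Step 3: \(\operatorname{Min}S=\{0,x\}\).* The point \(0\) is minimal by Step 2. Suppose that \(sx+tg\le f\le x\) with \((s,t)\in\Delta\). If \(s+t<1\), then \(rg\le x\) with \(r=t/(1-s)<1\), contrary to (2.3). So \((s,t)=(1,0)\) and \(f=x\). Thus \(x\) is minimal.

Conversely, let \(f\in\operatorname{Min}S\). By (F2), whenever \(f\ge sx+tg\) with \((s,t)\in\Delta\), equality must hold. This forces \(t=0\) and \(f=sx\). If \(0<s<1\), then also \(f\ge sg\) with \((0,s)\in\Delta\), and there equality is impossible. So \(f\) is \(0\) or \(x\).

By these steps, \(x\) is the risk of an admissible rule but is not in \(\operatorname{LB}(S)\), so (a) fails. The point \(x/2\in S\) lies above neither \(0\) nor \(x\), so (b) fails. ∎

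Theorem 2.5 applies, for instance, to \(C[0,1]\), \(\ell^\infty\) and \(L^1[0,1]\). Theorem 2.4 can still be used for continuous, bounded or integrable risks, provided the lower boundary is computed in \(\mathbb R^\Omega\) or \(L^0(\nu)\).

For the rest of the paper \(E=\mathbb R^\Omega\). We first show that Theorem 1.5 fails for every infinite \(\Omega\) if the lower boundary is taken to be \(\operatorname{Min}\overline S\).

**Example 2.6.** Choose distinct states \(\alpha,\beta,\theta_1,\theta_2,\dots\). Let \(C\) consist of the functions \(f\) that vanish at all other states and satisfy, for some \(t\in[0,1]\),
\[
f(\alpha)=t,\qquad f(\beta)=-t,\qquad f(\theta_n)^2+tf(\theta_{n+1})\le0\quad(n\ge1).
\]
The set \(C\) is closed, and its only point with \(t=0\) is \(0\). It is convex, since it is the union of the segments from \(0\) to its convex slice \(t=1\).

Comparable points of \(C\) have the same \(t\), so \(0\) is minimal. If \(t>0\), we obtain a smaller point \(f'\in C\) by keeping \(t\) and setting
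\[
f'(\theta_1)=f(\theta_1)-1,\qquad f'(\theta_{n+1})=\min\{f(\theta_{n+1}),\,-f'(\theta_n)^2/t\}.
\]
Hence \(\operatorname{Min}C=\{0\}\). Put \(x=1_\alpha-1_\beta\) and \(S=\{f\in C:f(\alpha)<1\}\cup\{x\}\). Then \(S\) is convex, \(\overline S=C\), and \(\emptyset\ne\operatorname{Min}\overline S\subseteq S\). However, \(x\in\operatorname{Min}S\setminus\operatorname{Min}\overline S\).

Ferguson's definition can be kept if nonemptiness is replaced by the following condition on priors:
\[
\text{for each }\theta\text{ there is }\pi\in\mathcal P\text{ with }\pi(\theta)>0\text{ and }b(\pi)>-\infty.\tag{2.4}
\]
Continuous linear functionals on \(\mathbb R^\Omega\) have finite support, and those bounded below on \(W\) are nonnegative. So the separation theorem gives
\[
W=\{y:\pi\cdot y\ge b(\pi)\text{ for all }\pi\in\mathcal P\}.\tag{2.5}
\]
If \(z\in\operatorname{Min}W\), applying (2.5) to \(z\) and to \(z-1_\theta\notin W\) yields (2.4). By Lemma 1.4, the hypotheses of the next theorem therefore hold whenever those of Theorem 1.5 do. The criterion in part (b) is that of Stein (1955).

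**Theorem 2.7.** *Let \(\Omega\) be arbitrary. Suppose that (2.4) holds and \(\operatorname{Min}\overline S\subseteq S\). Then:*

*(a) \(\operatorname{LB}(S)=\operatorname{Min}\overline S\neq\emptyset\), so the conclusions of Theorem 2.4 hold.*

*(b) A rule \(\delta\) is admissible if and only if for all \(\theta\) and \(\varepsilon>0\) there is \(\pi\in\mathcal P\) with \(BR(\pi,\delta)-b(\pi)<\varepsilon\pi(\theta)\).*

*(c) An admissible minimax rule exists, and*
\[
\inf_{\delta\in D}\sup_{\theta\in\Omega}R(\theta,\delta)=\sup_{\pi\in\mathcal P}b(\pi).
\]

**Proof.** For \(\theta\) and \(\pi\) as in (2.4), every \(y\in W\) with \(y\le w\) satisfies
\[
\pi(\theta)y(\theta)\ge b(\pi)-\sum_{\theta'\ne\theta}\pi(\theta')w(\theta').\tag{2.6}
\]
Let \(w\in W\), and choose nets with \(y_i\in S\), \(y_i\le w_i\) and \(w_i\to w\). By (2.6), each coordinate of \(y_i\) is eventually bounded. A universal subnet therefore converges pointwise to some \(y\in\overline S\) with \(y\le w\). Hence \(W=\overline S+E_+\) and \(\operatorname{Min}W=\operatorname{Min}\overline S\).

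By (2.6), the set \(\{y\in W:y\le w\}\) is bounded below in \(\mathbb R^\Omega\). As \(W\) is saturated, Zorn's lemma gives a point of \(\operatorname{Min}W\) below \(w\), and this point lies in \(S\). Thus \(W=S+E_+=S^*\), which proves (a).

By (a), a point \(x\in S\) is minimal exactly when \(x-\varepsilon1_\theta\notin W\) for all \(\theta\) and \(\varepsilon>0\). Now (2.5) gives (b).

Let \(v=\sup_\pi b(\pi)\), so that \(v>-\infty\). Every rule has maximum risk at least \(v\). If \(v=\infty\), every admissible rule is minimax. If \(v<\infty\), the constant function \(v\) belongs to \(W\) by (2.5). It therefore lies above the risk of an admissible rule. This proves (c). ∎

We next verify these hypotheses directly from the model and the loss. Let the observation \(\xi\) have law \(P_\theta\), with density \(p_\theta\) relative to a probability measure \(\mu\). Let the action space \(\mathcal A\) be a locally compact separable metric space, and let \(L(\theta,\cdot)\) be real valued and lower semicontinuous for each \(\theta\). Let \(D\) consist of all Markov kernels \(\delta\) for which
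\[
R(\theta,\delta)=\iint L(\theta,a)\,\delta(\xi,da)\,P_\theta(d\xi)
\]
converges absolutely for every \(\theta\). Constant actions belong to \(D\). For \(\pi\in\mathcal P\) put
\[
p_\pi=\sum_\theta\pi(\theta)p_\theta,\qquad \ell_\pi(\xi,a)=\sum_\theta\pi(\theta)p_\theta(\xi)L(\theta,a).
\]
We say that a net of kernels \(\delta_i\) *converges* to \(\delta\) if \(\iint u(\xi)c(a)\,\delta_i(\xi,da)P_\theta(d\xi)\) converges to the same integral for \(\delta\), for all \(\theta\), all bounded measurable \(u\) and all continuous \(c\) with compact support.

**Definition 2.8.** A nonempty finite set \(F\subseteq\Omega\) is *regular* if for every prior \(\pi\) with support exactly \(F\) there is a \(\mu\)-integrable function \(g_\pi\) such that, for \(\mu\)-almost all \(\xi\),

(i) \(\ell_\pi(\xi,a)\ge g_\pi(\xi)\) for all \(a\);

(ii) if \(p_\pi(\xi)>0\), the sets \(\{a:\ell_\pi(\xi,a)\le r\}\), \(r\in\mathbb R\), are compact.

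The classical assumption that every \(L(\theta,\cdot)\) is bounded below with compact sublevel sets says that all singletons are regular. We shall need only that the regular sets cover \(\Omega\).

The union of two regular sets \(F,F'\) is regular. Indeed, a prior with support \(F\cup F'\) is a proper mixture of priors with supports \(F\) and \(F'\). This gives (i). It also gives (ii), because adding a lower semicontinuous function that is bounded below preserves compactness of sublevel sets.

We follow Le Cam's method of compactifying the action space, and use the following result (Balder (1988), Section 2).

(F3) Let \(K\) be a compact metric space. Give the Markov kernels into \(K\) the weakest topology that makes \(\delta\mapsto\iint u(\xi)c(a)\,\delta(\xi,da)\mu(d\xi)\) continuous for all \(u\in L^1(\mu)\) and \(c\in C(K)\). This space is compact. If \(h\) is jointly measurable, takes values in \([0,\infty]\) and is lower semicontinuous in \(a\), then \(\delta\mapsto\iint h\,d\delta\,d\mu\) is lower semicontinuous.

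The loss at a single state need not be bounded below, so (F3) cannot be applied to it. We apply it to priors near the point mass instead.

**Lemma 2.9.** *Suppose that the regular sets cover \(\Omega\). Let \(y\in\mathbb R^\Omega\), and let \(\delta_i\) be a net of kernels such that, for each \(\theta\), the risk \(R(\theta,\delta_i)\) is eventually finite and \(\limsup_iR(\theta,\delta_i)\le y(\theta)\). Then a subnet converges to a rule \(\delta\in D\) with \(R(\cdot,\delta)\le y\).*

**Proof.** Let \(K=\mathcal A\cup\{\infty\}\) be the one point compactification. By (F3), a subnet converges in the topology described there to a kernel \(\hat\delta\) into \(K\).

Let \(F\) be regular and let \(\pi\) have support \(F\). We may take \(g_\pi=0\) where \(p_\pi=0\). Put \(h(\xi,\cdot)=0\) if \(p_\pi(\xi)=0\) or if \(\xi\) is in the exceptional null set of Definition 2.8. For all other \(\xi\), put
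\[
h(\xi,a)=\ell_\pi(\xi,a)-g_\pi(\xi)\quad(a\in\mathcal A),\qquad h(\xi,\infty)=+\infty .
\]
By (i) and (ii), \(h\) is nonnegative and lower semicontinuous on \(K\). So (F3) gives
\[
\iint h\,d\hat\delta\,d\mu\le\pi\cdot y-\int g_\pi\,d\mu<\infty.\tag{2.7}
\]
Consequently the set \(N=\{\xi:\hat\delta(\xi,\{\infty\})>0\}\) is \(P_\theta\)-null for every \(\theta\in F\). Since \(F\) was any regular set, this holds for every \(\theta\in\Omega\).

Let \(\delta\) equal \(\hat\delta\) off \(N\), and a fixed action on \(N\). The subnet converges to \(\delta\), and replacing \(\hat\delta\) by \(\delta\) does not change the left side of (2.7). Thus, for every prior \(\pi\) with regular support, \(\ell_\pi\) is integrable under \(\delta(\xi,da)\mu(d\xi)\) and
\[
\iint\ell_\pi\,d\delta\,d\mu\le\pi\cdot y.\tag{2.8}
\]

Fix \(\theta\) and a regular set \(F\) containing it. Let \(\eta\) be the uniform prior on \(F\). For \(0<\varepsilon\le1\), the prior \(\pi_\varepsilon=(1-\varepsilon)1_\theta+\varepsilon\eta\) has support \(F\). Hence
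\[
p_\theta L(\theta,\cdot)=2\ell_{\pi_{1/2}}-\ell_{\pi_1}
\]
is integrable. As \(\theta\) was arbitrary, \(\delta\in D\). Now (2.8) reads \(BR(\pi_\varepsilon,\delta)\le\pi_\varepsilon\cdot y\). Letting \(\varepsilon\to0\) gives \(R(\theta,\delta)\le y(\theta)\). ∎

**Theorem 2.10.** *Suppose that the regular sets cover \(\Omega\). Then all conclusions of Theorems 2.4 and 2.7 hold. Moreover, every admissible rule has the same risk function as the limit of a net of rules, each of which is Bayes in the problem obtained by restricting \(\Omega\) to a finite subset.*

**Proof.** By Lemma 2.9, \(\overline S\subseteq S+E_+\), and so \(\operatorname{Min}\overline S\subseteq S\). Condition (2.4) holds because \(b(\pi)\ge\int g_\pi\,d\mu\) for priors with regular support. Thus Theorem 2.7 applies.

Let \(\delta_0\) be admissible, with risk \(y\). For a regular set \(F\), consider the problem with parameter space \(F\), whose rules are all kernels with finite risks on \(F\). By what we have just proved, that problem has an admissible rule \(\delta_F\) with \(R(\theta,\delta_F)\le y(\theta)\) for \(\theta\in F\). Since \(F\) is finite, \(\delta_F\) is Bayes in that problem for some prior on \(F\), by the separating hyperplane theorem (Ferguson (1967), Section 2.10).

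The regular sets are directed by inclusion and cover \(\Omega\). So Lemma 2.9 applies to the net \((\delta_F)\) and gives a limit \(\delta\in D\) of a subnet, with \(R(\cdot,\delta)\le y\). Equality holds because \(\delta_0\) is admissible. ∎

**Example 2.11.** Let \(\Omega\) be a nondegenerate real interval. Suppose that the densities \(p_\theta\) are positive and that \(\log(p_\theta/p_{\theta'})\) is \(P_\theta\)-integrable for all \(\theta,\theta'\). The normal location family, the Poisson family with positive mean, and the binomial family with \(0<\theta<1\) all qualify. The statistician reports an estimate \(m\) together with a variance \(s>0\), and is charged the Gaussian logarithmic score
\[
L\bigl(\theta,(m,s)\bigr)=\frac{(\theta-m)^2}{s}+\log s .
\]
The constant action \((\theta,s)\) has risk \(\log s\) at \(\theta\). Hence
\[
\inf_{\delta\in D}R(\theta,\delta)=-\infty\qquad\text{for every }\theta,
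\]
and subtracting a function of \(\theta\) from the loss cannot make it bounded below.

Nevertheless every two point set \(\{\theta,\theta'\}\) is regular. Let \(\pi\) have this support, and let \(\bar m\) and \(v>0\) be the posterior mean and variance. Then
\[
\ell_\pi=p_\pi\Bigl[\frac{v+(m-\bar m)^2}{s}+\log s\Bigr]\ge p_\pi(1+\log v),
\]
and the sublevel sets are compact in \(\mathbb R\times(0,\infty)\). If \(\rho=\pi(\theta)p_\theta/(\pi(\theta')p_{\theta'})\), then \(v=(\theta-\theta')^2/(2+\rho+\rho^{-1})\). So \(|\log v|\) is at most a constant plus \(|\log\rho|\), and \(p_\pi(1+\log v)\) is integrable.

By Theorem 2.10, this problem has a minimal complete class and an admissible minimax rule. The risks of the admissible rules are exactly the lower boundary points, and each is the risk of a limit of Bayes rules.

Our last example shows that "every prior" cannot be replaced by "some prior" in Definition 2.8.

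**Example 2.12.** Let \(\Omega=\{1,2\}\), let \(\mu\) be Lebesgue measure on \((0,1)\), and let \(p_1(\xi)=1\) and \(p_2(\xi)=\tfrac12+\xi\). Take \(\mathcal A=[0,\infty)\), \(L(1,a)=-a\) and \(L(2,a)=a\). For \(\pi=(\tfrac14,\tfrac34)\) we have \(\ell_\pi=a(\tfrac18+\tfrac34\xi)\), which satisfies (i) and (ii). The risk set is
\[
S=\{0\}\cup\{(-t,ct):t>0,\ \tfrac12<c<\tfrac32\}.
\]
Its only minimal point is \(0\), and \(0\) lies below no other point of \(S\). So there is no minimal complete class.
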